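\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}

\title{\bf The Randomness Cost of System-Level Protection against Colluding Eavesdroppers in Distributed Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents that reach exact agreement on a final state while $k$ of them are tapped. Each round of a tapped agent's traffic is intercepted independently with probability $\gamma$. The eavesdroppers pool what they hear and have unlimited computing power, and the agents share no keys in advance. We prove that, for fixed $\gamma$ and large $k$, hiding the final state takes on the order of
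\[
\frac{\gamma^2\log(2/\gamma)}{1-\gamma}\;k\log k
\]
private random bits, with absolute implied constants. The lower bound holds for every graph, every nonlinear time-varying algorithm and every message encoding, with no limit on the number of rounds. It is attained for all Boolean functions on a star whose center is not tapped. In particular, neither innovation sharing nor any replacement for it protects a large, fully tapped network with a bounded number of private bits per agent. For linear algorithms with real-valued masks we find the exact threshold, which is $(1+o(1))\,\gamma k\ln k/\ln(1/\gamma)$ masks.
\end{abstract}

\section{Introduction}

In consensus, distributed optimization and federated learning, the quantity worth stealing is often the state on which the agents finally agree. Maity and Mai \cite{MM} asked whether the system itself can protect this state, without encryption or added noise. Their eavesdropper listens to one agent and captures each round of its traffic with probability $\gamma$. An agent that transmits its state $x_t$ gives the limit away. If it transmits the innovation $x_t-x_{t-1}$, in the spirit of state-secrecy codes \cite{TGP}, then missed messages leave a lasting error. This error is computed in \cite{MM} for a parametric family of estimators, and \cite{MC} carries the analysis over to federated learning. Both papers treat a single eavesdropper. The case of several eavesdroppers that communicate with each other is left open in \cite{MM}.

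That case matters in a large network, because every agent ends up holding the same secret and each tap is another chance to learn it. We ask whether \emph{any} dynamics and encoding can withstand $k$ taps, and at what cost. One obstruction is easy to see. If the algorithm stops well before $\ln k/\ln(1/\gamma)$ rounds, then some agent's whole transcript is likely to be captured. But an algorithm may run forever, spread a few private bits thinly over many rounds, and reuse the same bits at many agents. No transcript is then captured in full. We show that spreading and reuse do reduce the cost, by a factor depending on $\gamma$ that we determine up to constants, but that the cost always grows as $k\log k$.

The randomness needed for secrecy has been studied for a single wiretap channel \cite{WO}, for computation among curious participants \cite{DPP,CKY}, and for secret sharing under adversarially chosen leakage \cite{NS}. Our interception model resembles the random probing of circuits \cite{ISW}. Against $t$ adversarially placed probes, a circuit of size $s$ can be protected with $O(t\log ts)$ random bits \cite{GIS}. We know of no earlier lower bound that is superlinear in the number of taps and covers all interactive algorithms.

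Our proofs combine ideas from several sources. The attack starts with the halving algorithm \cite{Lit}, run with randomly revealed labels as in \cite{HP}. It ends with an analytic extrapolation of the kind developed for lossy population recovery \cite{DRWY,MS,PSW,DOS}. That literature assumes many independent samples from one distribution. Here each transcript is seen once, and the transcripts may depend on each other arbitrarily. The defense uses a variant of \v{S}palek's dual polynomial \cite{Spa}, read as a secret sharing scheme as in \cite{BIVW}, and compresses its randomness by soft covering \cite{HV,GCP}.

\textit{Contributions:} Throughout, the agents share no keys and the eavesdroppers are computationally unbounded. Put
\begin{equation}\label{eq:kappa}
\lambda=\log_2\frac2\gamma,\qquad \kappa=\frac{\gamma^2\lambda}{1-\gamma}.
\end{equation}
Suppose that an algorithm reaches exact agreement and that the whole network holds at most $bk$ private bits, with $b\ge1$. We prove that $k$ colluding eavesdroppers recover the final state exactly, except with probability $4\exp(-cke^{-Cb/\kappa})$ (Theorem~\ref{thm:converse}). For large $b$ and $k$, an algorithm on a star with an untapped center matches this bound up to the constants (Theorem~\ref{thm:achieve}). The cost of protection is therefore $\Theta(\kappa k\log k)$ random bits (Corollary~\ref{cor:threshold}). For real-valued private variables we obtain the exact threshold for linear algorithms (Theorem~\ref{thm:linear}) and, under Lipschitz conditions, an attack with polynomially small error (Theorem~\ref{thm:lip}).

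\textit{Organization:} Section~\ref{sec:form} sets up the model and Section~\ref{sec:main} gives the main results. Section~\ref{sec:app} applies them to distributed optimization and averaging. The longer proofs are in the Appendix.

\textit{Notation:} We write $\bar a=1-a$, and $\TV$ for total variation distance. The letters $c$ and $C$ denote positive absolute constants, which may change from one statement to the next. They never depend on $\gamma$.

\section{Problem Formulation}\label{sec:form}

\subsection{Agent Dynamic Model and Assumption}

There are $n\ge2$ agents on an arbitrary graph. Agent $i$ holds a private variable $\theta_i\in\Theta_i$, which contains its data, its initial state and its random seed. Let $\theta=(\theta_1,\dots,\theta_n)$ and $\Theta=\prod_i\Theta_i$. In round $t\ge0$, agent $i$ sends the messages $m_{i,t}$ and receives the messages $I_{i,t}$ addressed to it. It follows
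\begin{align}
m_{i,t}&=g_{i,t}(\theta_i,I_{i,0},\dots,I_{i,t-1}),\label{eq:g}\\
x_{i,t+1}&=f_{i,t}(\theta_i,I_{i,0},\dots,I_{i,t})\in\R^m.\label{eq:f}
\end{align}
The maps $f_{i,t}$ and $g_{i,t}$ are public and otherwise arbitrary. Messages may be empty, digital or real-valued. State sharing and innovation sharing are two choices of $g_{i,t}$.

\begin{assumption}\label{as:agree}
For every $\theta\in\Theta$, the states of all the agents converge to a common limit $x^*(\theta)$.
\end{assumption}

The product form of $\Theta$ expresses the absence of keys shared in advance. We call $Z_{i,t}=(m_{i,t},I_{i,t})$ a \emph{symbol}, and $Z_i=(Z_{i,t})_{t\ge0}$ the \emph{transcript} of agent $i$. The next fact is the rectangle property of communication protocols \cite{KN}.

\begin{lemma}\label{lem:cut}
Under Assumption~\ref{as:agree}, if $Z_i(\theta)=Z_i(\theta')$ for some $i$, then $x^*(\theta)=x^*(\theta')$.
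\end{lemma}
\begin{proof}
Give agent $i$ the variable $\theta_i$, and give each $j\ne i$ the variable $\theta'_j$. By induction on $t$, agent $i$ sends and receives exactly what it does under $\theta$, and every other agent what it does under $\theta'$. So agent $i$ converges to $x^*(\theta)$ and the others to $x^*(\theta')$. These limits agree by Assumption~\ref{as:agree}.
\end{proof}

\subsection{Eavesdropping Adversaries}

Agents $1,\dots,k$ are tapped, each by an eavesdropper with the channel model of \cite{MM}. Each \emph{position} $(i,t)$ with $i\le k$ is intercepted with probability $\gamma\in(0,1)$, independently of $\theta$ and of all other positions. Let $S$ be the set of intercepted positions. The eavesdroppers form a \emph{coalition}, whose \emph{view} consists of $S$ and the symbols at the positions in $S$. The coalition may use any randomized estimator.

\subsection{Protection Against a Coalition}

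An algorithm \emph{computes} a function $F$ if $x^*=F(a)$ for every data vector $a$ and all seeds. It \emph{uses $R$ random bits} if the seeds are independent uniform bit strings of total length $R$. The seeds of untapped agents count toward $R$.

\begin{definition}
An algorithm is \emph{$\sigma$-secure} if, for any two data vectors, the laws of the view are within distance $\sigma$ in $\TV$. It is \emph{exposed on $\Theta_0\subset\Theta$ with error $\pi$} if there is a causal estimator whose output is almost surely eventually constant, and whose final output $\hat x$ satisfies $\bbP(\hat x\ne x^*(\theta))\le\pi$ for every $\theta\in\Theta_0$.
\end{definition}

These notions bracket the mean-square protection of \cite{MM}. Suppose the possible final states form a finite set of diameter $\Delta$. Exposure gives a limiting mean-square error of at most $\pi\Delta^2$. By the two-point testing bound, $\sigma$-security forces a worst-case mean-square error of at least $\bar\sigma\Delta^2/4$ at all times.

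\textbf{Problem Statement:} Find the least amount of private information with which an algorithm of the form \eqref{eq:g}--\eqref{eq:f} can protect $x^*$ from $k$ colluding eavesdroppers.

\section{System-Level Protection Analysis}\label{sec:main}

\subsection{A Limit for All Algorithms}

\begin{theorem}\label{thm:converse}
Let Assumption~\ref{as:agree} hold, let $b\ge1$, and let $\Theta_0\subset\Theta$ have at most $2^{bk}$ elements. Then the algorithm is exposed on $\Theta_0$ with error
\begin{equation}\label{eq:converse}
4\exp\big(-c\,k\,e^{-Cb/\kappa}\big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

A union bound does not give this. By Lemma~\ref{lem:cut}, a wrong candidate stays consistent with the view with probability at most $\bar\gamma^k$, but there may be $2^{bk}$ candidates. We use instead the following statement, which needs no agreement among the agents. It says that the coalition can average arbitrary bounded functions of the \emph{complete} transcripts.

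For later use we allow a tolerance. Fix a pseudometric on the symbols at each position, and let the distance between two symbol sequences be its supremum over $t$. We denote both by $\dist$. The exact case is the discrete metric with $\delta=0$.

\begin{proposition}\label{prop:emulate}
Let $b\ge1$, $\delta\ge0$, $\eta\in(0,1)$ and $|\Theta_0|\le2^{bk}$. For $i\le k$, let $\varphi_i$ map symbol sequences into the unit ball of a real Hilbert space. There is a causal estimator with the following property. Suppose that some $\theta_0\in\Theta_0$ satisfies $\dist(Z_i(\theta),Z_i(\theta_0))\le\delta$ for all $i\le k$. Then the output almost surely settles at a value $G$. Except with probability
\begin{equation}\label{eq:pieta}
\pi_\eta=4\exp\big(-\tfrac18\eta^2k\,e^{-Cb/(\eta\kappa)}\big),
\end{equation}
there are sequences $\tilde Z_i$ with $\dist(\tilde Z_i,Z_i(\theta))\le2\delta$ and
\begin{equation}\label{eq:emulate}
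\Big\|G-\frac1k\sum_{i=1}^k\varphi_i(\tilde Z_i)\Big\|\le3\eta .
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:emulate}.
\end{proof}

The coalition splits its interceptions into two independent samples. With the first it predicts every symbol, and it errs at only $O(b/\gamma)$ positions of a typical agent over the entire infinite horizon. The second sample reveals a random subset of these errors. From it each eavesdropper forms a very noisy but nearly unbiased estimate of $\varphi_i$. Averaging over the coalition removes the noise.

\begin{remark}[Inexact algorithms]
Take two laws of $\theta$ on $\Theta_0$. Let $T_i$ be the $\TV$ distance between the resulting laws of $Z_i$, and $T_{\rm view}$ the distance between the laws of the view. Let $\varphi_i$ be the indicator of an optimal test based on $Z_i$, and clip $G$ to $[0,1]$. Proposition~\ref{prop:emulate} gives
\[
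T_{\rm view}\ge\frac1k\sum_{i=1}^kT_i-6\eta-2\pi_\eta .
\]
Thus, for fixed $\gamma$ and $o(k\log k)$ private bits, the coalition is asymptotically at least as strong as a lossless tap on an average tapped agent. This does not require Assumption~\ref{as:agree}.
\end{remark}

\begin{remark}[Shannon entropy]
Suppose $\theta$ is discrete with entropy at most $hk$ bits. By Markov's inequality, the values of probability at least $2^{-bk}$ carry mass at least $1-h/b$. Apply Theorem~\ref{thm:converse} to these values, with $b$ a small multiple of $\kappa\ln k$. For fixed $\gamma$, the error probability then tends to zero whenever $h=o(\log k)$.
\end{remark}

\subsection{An Algorithm that Attains the Limit}

\begin{theorem}\label{thm:achieve}
Consider a star with an untapped center and $n'\ge k$ leaves, each holding one data bit. Let $F:\{0,1\}^{n'}\to\{0,1\}$ and $b\ge C$. There is an algorithm that computes $F$ with at most $bk+\log_2\log_2(2n')$ random bits and has the following property. For every set of $k$ tapped leaves there is an event $\mathcal E$, depending only on $S$, with
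\begin{equation}\label{eq:PE}
\bbP(\mathcal E)\ge\big(1-e^{-cb/\kappa}\big)^{2k}.
\end{equation}
Given $\mathcal E$, the law of the view is within $e^{-k\gamma^3}+2^{1-k}$ in $\TV$ of a law that does not depend on the data.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:achieve}.
\end{proof}

Suppose $F$ is not constant, $k$ is large and $e^{-cb/\kappa}\le1/2$. Then every estimator fails, for some data vector, with probability at least $\frac14\exp(-4ke^{-cb/\kappa})$. So the doubly exponential form of \eqref{eq:converse} is correct, including its dependence on $\gamma$.

\begin{corollary}\label{cor:threshold}
For each $\gamma\in(0,1)$, the following hold for all sufficiently large $k$.
\begin{enumerate}
\item[(i)] On any graph, an algorithm that satisfies Assumption~\ref{as:agree}, computes a nonconstant function and is $\frac12$-secure uses at least $c\,\kappa k\ln k$ random bits.
\item[(ii)] On a star with $k$ tapped leaves and an untapped center, every Boolean function of the leaves' bits can be computed $\frac1k$-securely with at most $C\kappa k\ln k$ random bits.
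\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take two data vectors with different values of $F$. Together with all seeds they form a set $\Theta_0$ of size $2^{R+1}$. Let $b=\kappa\ln k/(2C)$, with $C$ from \eqref{eq:converse}. If $R+1\le bk$, Theorem~\ref{thm:converse} distinguishes the two data vectors with error at most $4e^{-c\sqrt k}$. For large $k$ this contradicts $\frac12$-security.

For (ii), take $b=3\kappa\ln k/c$, with $c$ from \eqref{eq:PE}. The views under any two data vectors are then within $2k^{-2}+2(e^{-k\gamma^3}+2^{1-k})$, which is at most $1/k$ for large $k$.
\end{proof}

Part (i) places no restriction on the data, which may be real numbers or entire cost functions.

\subsection{Linear Algorithms}

A real-valued mask has infinite entropy, so Theorem~\ref{thm:converse} does not apply to it. For linear algorithms, dimension takes the place of entropy, and the leading constant can be found.

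\begin{theorem}\label{thm:linear}
Let $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] Let Assumption~\ref{as:agree} hold. Let $\Theta_0\subset\Theta$ be an affine space of dimension at most $N$, over any field, on which every symbol is an affine function of $\theta$. Put $s=N/(\bar\eta^2\gamma k)$. Then the algorithm is exposed on $\Theta_0$ with error
\begin{equation}\label{eq:linear}
\exp(-\eta^2N/2)+\exp(-\eta k\gamma^{s}).
\end{equation}
\item[(ii)] Fix $\gamma$ and let $k\to\infty$. On a star with $k$ tapped leaves and an untapped center, a linear algorithm computes the average of data in $[0,1]^k$ and is $o(1)$-secure, using at most $(1+\eta)\gamma k\ln k/\ln(1/\gamma)$ independent scalar Gaussian masks.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:linear}.
\end{proof}

For $N=\bar\eta^3\gamma k\ln k/\ln(1/\gamma)$ we have $k\gamma^s=k^\eta$, so \eqref{eq:linear} tends to zero. The threshold for linear algorithms is therefore
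\[
(1+o(1))\,\frac{\gamma}{\ln(1/\gamma)}\,k\ln k .
\]
Part (i) also applies over $\mathbb F_2$, where dimensions are bits. Comparison with Corollary~\ref{cor:threshold} shows that binary linear masking is far from optimal for small $\gamma$. It needs more randomness than the nonlinear algorithm of Theorem~\ref{thm:achieve}, by a factor of order at least $1/(\gamma\ln^2(1/\gamma))$.

\subsection{Lipschitz Algorithms}

An arbitrary nonlinear map can extract unlimited key material from the digits of one real number. A limit for real-valued private variables therefore needs a regularity condition.

\begin{theorem}\label{thm:lip}
Let Assumption~\ref{as:agree} hold with $\Theta_i=[0,1]^d$, and let all $n$ agents be tapped. Suppose that, for all $i$, $\theta$ and $\theta'$,
\begin{align}
\dist(Z_i(\theta),Z_i(\theta'))&\le L\|\theta-\theta'\|_\infty,\label{eq:L1}\\
\|x^*(\theta)-x^*(\theta')\|&\le L\dist(Z_i(\theta),Z_i(\theta')).\label{eq:L2}
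\end{align}
If $\kappa\ln n\ge C$, there is an estimator such that, for every $\theta$,
\[
\bbP\big(\|\hat x-x^*(\theta)\|>12L^2n^{-c\kappa/d}\big)\le4e^{-c\sqrt n}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

Condition \eqref{eq:L2} is a stable form of Lemma~\ref{lem:cut}. Under innovation sharing, $x^*$ is the sum of an agent's messages. Then \eqref{eq:L2} holds with $L=1/\bar\rho$ if message differences in round $t$ are weighted by $\rho^{-t}$, for any $\rho\in(0,1)$.

\section{Application to Distributed Optimization}\label{sec:app}

Let all $n$ agents be tapped, and let them minimize a sum of local costs over $\R^m$. The DICO algorithm of \cite{MM} runs a first-order consensus method, such as EXTRA \cite{EXTRA}, and transmits innovations. In the single-eavesdropper analysis of \cite{MM}, distant initial states improve its protection. Against a coalition, the magnitude of the initial states plays no role in the following bounds.

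\begin{corollary}\label{cor:dico}
Let $k=n$, and let Assumption~\ref{as:agree} hold.
\begin{enumerate}
\item[(i)] Suppose each agent's cost, initial state and seed are described by $b\ge1$ bits. Then DICO, like every other algorithm, is exposed with error $4\exp(-cne^{-Cb/\kappa})$.
\item[(ii)] Suppose the costs are quadratic with public Hessians, and their linear terms and the initial states are arbitrary private real vectors. Then DICO with the EXTRA update is exposed with error $e^{-mn/4}+\exp(-\frac n2\gamma^{8m/\gamma})$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) is Theorem~\ref{thm:converse}. In (ii) the messages are linear in $2mn$ private scalars, so Theorem~\ref{thm:linear}(i) applies with $\eta=1/2$.
\end{proof}

For averaging, the order $n\log n$ is correct on every connected graph, with no untapped agent.

\begin{corollary}\label{cor:graph}
Fix $\gamma$ and let $n$ be large. Take any connected undirected graph with point-to-point links, in which all $n$ agents are tapped and each holds one data bit. The least number of random bits with which the average can be computed $\frac1n$-securely lies between $c\,\kappa n\ln n$ and $C\bar\gamma^{-2}n\ln n$.
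\end{corollary}
\begin{proof}
The lower bound is Corollary~\ref{cor:threshold}(i). The upper bound uses standard coset coding \cite{OW}. Let $\ell=\lceil\log_2(n+1)\rceil$ and $T=\lceil4\bar\gamma^{-2}(\ell+\log_2n)\rceil$. The edges of a spanning tree take turns. On its turn, an edge carries a uniform string $y\in\mathbb F_2^T$, one bit per round. Each bit is missed by both adjacent eavesdroppers with probability $\bar\gamma^2$, independently.

The key of the edge is $Ay$, for a public $A\in\mathbb F_2^{2\ell\times T}$. It is uniform given the intercepted bits if the missed columns of $A$ span $\mathbb F_2^{2\ell}$. For a uniformly random $A$, a union bound over nonzero linear functionals shows that this fails with probability at most $4^\ell(1-\bar\gamma^2/2)^T\le n^{-2}$. Fix an $A$ that does at least this well. Partial sums now travel up the tree and the total travels down, each masked by one half of the edge key. All keys are uniform given the intercepted bits, except with probability at most $1/n$.
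\end{proof}

\section{Conclusion}

Against $k$ colluding eavesdroppers with independent interceptions, exact agreement without shared keys can be made secret only at a cost of order $\kappa k\log k$ private random bits. No choice of dynamics, encoding, graph or running time avoids this cost, and a star with an untapped center attains it. The protection that innovation sharing offers against one listener therefore does not extend to large, fully tapped networks with a bounded number of private bits per agent.

The results are information-theoretic. The attack behind Theorem~\ref{thm:converse} enumerates $\Theta_0$, and the algorithm of Theorem~\ref{thm:achieve} uses an exponentially large public table. The constants are not optimized, and \eqref{eq:converse} is informative only when $k$ is large compared with $e^{Cb/\kappa}$. We have not determined the leading constant for nonlinear algorithms, or the dependence on $\gamma$ for a prescribed graph.

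\section{Appendix}

Besides the Chernoff bounds, we use two concentration inequalities. If $Y_1,\dots,Y_k$ are independent centered vectors in a Hilbert space with $\|Y_i\|\le M$, then \cite[Thm.~3.5]{Pin}
\begin{equation}\label{eq:pinelis}
\bbP\Big(\Big\|\sum_iY_i\Big\|\ge y\Big)\le2e^{-y^2/(2kM^2)}.
\end{equation}
If a function of $N$ independent variables changes by at most $1/N$ when one variable is changed, then it exceeds its mean by $y$ with probability at most $e^{-2Ny^2}$ \cite{McD}.

The next lemma estimates a function of a set from a random subset of it. For the indicator of the empty set, this is the individual recovery problem of \cite{DRWY,MS,PSW,DOS}. The contour shift below is an explicit version of the three-lines argument in \cite{PSW}.

\begin{lemma}\label{lem:extra}
Let $p,\eta\in(0,1)$ and $w\ge0$. Let $g$ map finite sets into the unit ball of a real Hilbert space, with $g(A)=0$ whenever $|A|>w$. There is a vector $\Gamma(O)$, computed from the values of $g$ on the subsets of a finite set $O$, such that
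\begin{equation}\label{eq:Gbound}
\|\Gamma(O)\|\le\exp\Big(\frac{\bar p}{p}\Big(7w+4\ln\frac2\eta\Big)\Big).
\end{equation}
Moreover, if $O$ contains each element of a finite set $D$ independently with probability $p$, and no other element, then $\|\E\,\Gamma(O)-g(D)\|\le\eta$.
\end{lemma}
\begin{proof}
For complex $z$ define
\[
\Psi_D(z)=\sum_{A\subset D}g(A)\,z^{|A|}(1-z)^{|D\setminus A|}.
\]
Then $\Psi_D(1)=g(D)$. Since $\bar p+p(1-z/p)=1-z$, we also have
\begin{equation}\label{eq:thin}
\E\,\Psi_O(z/p)=\Psi_D(z).
\end{equation}
Suppose $q=|1-z|<1$. Then $|z|\ge\bar q$, so $|z|^{|A|}\le(|z|/\bar q)^w\bar q^{|A|}$ for $|A|\le w$. The binomial theorem gives
\begin{equation}\label{eq:Psiz}
\|\Psi_D(z)\|\le\Big(\frac{|z|}{1-|1-z|}\Big)^w
\end{equation}
for every finite $D$. If $\re s>1/2$, then $|s-1|<|s|$ and $|s|^2-|s-1|^2=2\re s-1$. Hence
\begin{equation}\label{eq:Psis}
\|\Psi_D(1/s)\|\le\Big(\frac{2|s|}{2\re s-1}\Big)^w .
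\end{equation}

If $p\ge2/3$, take $\Gamma(O)=\Psi_O(1/p)$. It is unbiased by \eqref{eq:thin}. By \eqref{eq:Psiz}, its norm is at most $(2p-1)^{-w}\le e^{4w\bar p/p}$.

If $p<2/3$, put $\Lambda=4\ln(2\cdot4^w/\eta)$ and
\begin{gather*}
H(s)=\frac{e^{\Lambda(s-1)}}{s^{w+1}(s-1)},\\
\Gamma(O)=\frac1{2\pi\ii}\int_{\re s=1/p}H(s)\,\Psi_O\Big(\frac1{ps}\Big)\,ds .
\end{gather*}
This vector is real by conjugate symmetry. On the line $s=1/p+\ii y$ we have $|s||s-1|\ge y^2+1/4$, and \eqref{eq:Psis} bounds the factor $\Psi_O$ by $(2p|s|)^w$. So $\|\Gamma(O)\|\le(2p)^we^{\Lambda\bar p/p}$. This implies \eqref{eq:Gbound}, because $\ln(2p)<\bar p/p$ and $\Lambda+w\le7w+4\ln(2/\eta)$.

By \eqref{eq:thin}, $\E\,\Gamma(O)$ is the same integral with $\Psi_D(1/s)$ in place of $\Psi_O(1/(ps))$. In the strip $3/4\le\re s\le1/p$, the integrand is $O(|s|^{-2})$ at infinity. Its only pole there is $s=1$, with residue $g(D)$. Moving the line to $\re s=3/4$ and using \eqref{eq:Psis} gives
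\[
\|\E\,\Gamma(O)-g(D)\|\le\frac{4^we^{-\Lambda/4}}{2\pi}\int_\R\frac{dy}{y^2+1/16}=\eta .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:emulate}}\label{app:emulate}

Fix $\theta$ and $\theta_0$ as in the statement.

\emph{Step 1: two independent samples.} Let $p=\gamma/(2-\gamma)$, so that $(1-\gamma/2)\bar p=\bar\gamma$. The union of independent samples $S_1$ and $S_2$ of the positions, with rates $\gamma/2$ and $p$, has the law of $S$. The coalition draws $(S_1,S_2)$ from its conditional law given $S_1\cup S_2=S$, one position at a time.

\emph{Step 2: prediction.} Order the positions by round, and within a round by agent. Let $\tau=\sqrt\gamma/2$. The coalition keeps a set $V$ of candidates, initially $\Theta_0$. At position $j$, for a symbol $z$, let
\[
V[z]=\{\vartheta\in V:\dist(Z_j(\vartheta),z)\le\delta\}.
\]
The prediction $\hat z_j$ is a symbol that maximizes $|V[z]|$. Call $j$ \emph{doubtful} if $|V[\hat z_j]|<\bar\tau|V|$. Call $j$ a \emph{surprise} if it is not doubtful and $\dist(\hat z_j,Z_j(\theta))>2\delta$. If $j\in S_1$, replace $V$ by $V[Z_j(\theta)]$. Otherwise leave $V$ unchanged.

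The candidate $\theta_0$ is never removed. A doubtful position in $S_1$ multiplies $|V|$ by at most $\bar\tau$. A surprise in $S_1$ multiplies it by at most $\tau$, since $V[\hat z_j]$ and $V[Z_j(\theta)]$ are then disjoint. As $\log_2(1/\tau)\ge\lambda/2$, the set $S_1$ contains at most $2bk/\sqrt\gamma$ doubtful positions and at most $2bk/\lambda$ surprises.

The type of $j$ is determined before the coin that decides whether $j\in S_1$ is used. So the coins at successive positions of one type, continued by fresh coins if those positions run out, are independent with success probability $\gamma/2$. Suppose at most $a$ positions of the type lie in $S_1$. Then the type occurs finitely often almost surely. By the Chernoff bound, it occurs $\lceil4a/\gamma\rceil$ or more times with probability at most $e^{-a/4}$.

Let $U_i$ and $D_i$ be the sets of doubtful positions and of surprises of agent $i$. Except with probability $2e^{-bk/(2\lambda)}$,
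\begin{equation}\label{eq:totals}
\sum_i|U_i|\le\frac{8bk}{\gamma^{3/2}},\qquad\sum_i|D_i|\le\frac{8bk}{\gamma\lambda}.
\end{equation}
Put
\[
u=\frac{16b}{\eta\gamma^{3/2}},\qquad w=\frac{16b}{\eta\gamma\lambda},
\]
and call agent $i$ \emph{good} if $|U_i|\le u$ and $|D_i|\le w$. Under \eqref{eq:totals}, at most $\eta k$ agents are not good.

\emph{Step 3: extrapolation.} Condition on $S_1$. For $A\subset D_i$, let $Z_i^A$ be the sequence that has the true symbols on $U_i\cup A$ and the predictions elsewhere. Put $\tilde Z_i=Z_i^{D_i}$, so that $\dist(\tilde Z_i,Z_i(\theta))\le2\delta$. Let $\Gamma_i$ be given by Lemma~\ref{lem:extra} for
\[
g_i(A)=\varphi_i(Z_i^A)\,\mathbf 1\{|A|\le w\}.
\]
If $|U_i|\le u$ and $U_i\subset S_2$, set
\[
G_i=p^{-|U_i|}\,\Gamma_i(D_i\cap S_2).
\]
Otherwise set $G_i=0$. Let $G=\frac1k\sum_iG_i$.

The coalition can compute $G$. It knows the predictions and the sets $U_i$. It also sees the true symbols on $S_2$, and these identify $D_i\cap S_2$. For a causal estimator, it applies the same rule to the interceptions made so far. The set $V$ changes finitely often, and all $U_i$ and $D_i$ are almost surely finite. Hence the causal output eventually equals $G$.

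\emph{Step 4: bias and fluctuation.} Given $S_1$, the vectors $G_i$ are independent. The sets $U_i$ and $D_i$ are disjoint, so the event $U_i\subset S_2$ is independent of $D_i\cap S_2$. By Lemma~\ref{lem:extra}, $\E[G_i\mid S_1]$ is within $\eta$ of $\varphi_i(\tilde Z_i)$ if $i$ is good, and within $\eta$ of $0$ otherwise. Under \eqref{eq:totals}, it follows that $\E[G\mid S_1]$ is within $2\eta$ of $\frac1k\sum_i\varphi_i(\tilde Z_i)$.

We have $\bar p/p=2\bar\gamma/\gamma$ and $w\bar\gamma/\gamma=16b/(\eta\kappa)$. Also $\gamma\lambda<2$, so $\ln(2/\eta)\le1/\eta\le w/8$. By \eqref{eq:Gbound},
\begin{align*}
\ln\|G_i\|&\le u\ln\frac1p+\frac{15w\bar\gamma}{\gamma}\\
&=\frac{16b}{\eta\kappa}\Big(\frac{\lambda\sqrt\gamma}{\bar\gamma}\ln\frac{2-\gamma}{\gamma}+15\Big).
\end{align*}
The first term in the parentheses is continuous on $(0,1)$, with limits $0$ and $2$ at the endpoints, so it is bounded. Thus $\|G_i\|\le B:=e^{C_1b/(\eta\kappa)}$ for an absolute $C_1\ge1$. By \eqref{eq:pinelis} with $M=2B$, the bound \eqref{eq:emulate} fails with probability at most
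\[
2e^{-k\eta^2/(8B^2)}+2e^{-bk/(2\lambda)}.
\]
If $\gamma\ge1/8$ then $\lambda\le4$. If $\gamma<1/8$ then $\kappa\le\gamma$, so $\lambda\le e^{1/\kappa}\le B$. In both cases $\lambda\le4B^2$, and the second term is at most the first. This gives \eqref{eq:pieta}. \hfill$\square$

\subsection{Proofs of Theorems~\ref{thm:converse} and \ref{thm:lip}}\label{app:converse}

In the setting of Proposition~\ref{prop:emulate}, suppose that for all $i\le k$ and $\theta,\theta'\in\Theta$,
\begin{multline}\label{eq:stable}
\dist(Z_i(\theta),Z_i(\theta'))\le4\delta\\
\Longrightarrow\ \|x^*(\theta)-x^*(\theta')\|\le\varepsilon .
\end{multline}
We show that the coalition finds $x^*(\theta)$ to within $3\varepsilon$, except with the probability in \eqref{eq:converse}.

The Gaussian kernel is positive definite. So there are unit vectors $\Phi(x)$, $x\in\R^m$, in a Hilbert space with
\[
\langle\Phi(x),\Phi(y)\rangle=2^{-\|x-y\|^2/\varepsilon^2}.
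\]
For $\varepsilon=0$ take them orthonormal. Given a symbol sequence $Z$, fix some $\theta'$ with $\dist(Z_i(\theta'),Z)\le2\delta$ and put $\varphi_i(Z)=\Phi(x^*(\theta'))$. Put $\varphi_i(Z)=0$ if there is no such $\theta'$.

Apply Proposition~\ref{prop:emulate} with $\eta=1/16$, and suppose that \eqref{eq:emulate} holds. By \eqref{eq:stable}, each $\varphi_i(\tilde Z_i)$ equals $\Phi(y_i)$ for some $y_i$ within $\varepsilon$ of $x^*=x^*(\theta)$. Therefore
\[
\langle G,\Phi(x^*)\rangle\ge\tfrac12-\tfrac3{16}=\tfrac5{16},
\]
whereas $\|y-x^*\|>3\varepsilon$ implies
\[
\langle G,\Phi(y)\rangle\le\tfrac1{16}+\tfrac3{16}=\tfrac4{16}.
\]
The coalition outputs, by a fixed rule, a point $\hat x$ with $\langle G,\Phi(\hat x)\rangle\ge5/16$, or a default value if there is none. Then $\|\hat x-x^*\|\le3\varepsilon$.

For Theorem~\ref{thm:converse}, take the discrete metric and $\delta=\varepsilon=0$. Condition \eqref{eq:stable} is then Lemma~\ref{lem:cut}.

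For Theorem~\ref{thm:lip}, let $C_0$ be the constant $C$ in \eqref{eq:converse}, and let $b=\kappa\ln n/(2C_0)$. The hypothesis ensures that $b\ge1$. Divide $[0,1]$ into $\lfloor2^{b/d}\rfloor$ equal intervals, and let $\Theta_0$ be the product grid of their midpoints. It has at most $2^{bn}$ points, and every $\theta$ is within $2^{-b/d}$ of it in the maximum norm. By \eqref{eq:L1} and \eqref{eq:L2}, the argument above applies with $\delta=L2^{-b/d}$ and $\varepsilon=4L\delta$. The error is at most $12L^22^{-b/d}$, except with probability $4e^{-c\sqrt n}$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:achieve}}\label{app:achieve}

We first hide one bit in a word that contains few ones.

\begin{lemma}\label{lem:word}
For each $\gamma\in(0,1)$ there are integers $J\ge1$ and $K\le\gamma^{-2}$, a random word $X\in\{0,1\}^K$ and a Boolean function $\chi$ with the following properties.
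\begin{enumerate}
\item[(a)] The bit $\chi(X)$ is uniform and is independent of any fixed set of fewer than $J$ coordinates of $X$.
\item[(b)] The expected number of ones in $X$ is at most $14$.
\item[(c)] $\beta:=\bbP(\mathrm{Bin}(K,\gamma)\ge J)\le e^{-\bar\gamma/(18\gamma)}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\gamma>1/12$, take $J=K=1$, a uniform bit $X$, and $\chi(X)=X$. Then $\beta=\gamma\le e^{-\bar\gamma}$, which gives (c).

Otherwise let $J=\lfloor1/(6\gamma)\rfloor\ge2$ and $K=J^2$. Then $\beta\le(eJ\gamma)^J\le2^{-J}$ and $J\ge1/(12\gamma)$, which gives (c). Define
\begin{gather*}
\mathcal W=\{0,1,4,9,\dots,J^2\}\cup\{2,3\},\\
\nu_v=\prod_{v'\in\mathcal W\setminus\{v\}}\frac1{v-v'}\qquad(v\in\mathcal W).
\end{gather*}
These are divided-difference weights, so $\sum_v\nu_vq(v)=0$ for every polynomial $q$ of degree at most $J+1$. Draw $v$ with probability proportional to $|\nu_v|$, and draw $X$ uniformly among the words with $v$ ones. Let $\chi(X)=\mathbf 1\{\nu_v>0\}$.

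Given $v$, the probability of a prescribed pattern on $l$ fixed coordinates is a polynomial in $v$ of degree at most $l$. For $l<J$, the pattern is therefore equally likely to occur together with $\chi=1$ and with $\chi=0$. This proves (a).

For $3\le l\le J$, evaluating the products gives
\[
\frac{|\nu_{l^2}|}{|\nu_0|}=\frac{(J!)^2}{(J-l)!\,(J+l)!}\cdot\frac{12}{(l^2-2)(l^2-3)}\le\frac{24}{l^4}.
\]
Hence $\E v\le4+24\sum_{l\ge3}l^{-2}<14$, which is (b).
\end{proof}

\emph{Step 1: an algorithm with unrestricted randomness.} Assume $b\ge680$ and let $r=\lfloor b/(340\gamma\lambda)\rfloor$. Since $\gamma\lambda<2$, we have $r\ge1$ and $r\ge b/(680\gamma\lambda)$.

The center sends each leaf $2r$ independent copies of $X$, one bit per round. The leaf forms two keys, each the sum modulo $2$ of $\chi$ over $r$ of these words. It sends its data bit masked by the first key. The center evaluates $F$ and returns the result masked by the second key. Every agent then holds the correct value, whatever the words were.

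Fix the $k$ tapped leaves. In what follows, $S$ is restricted to the rounds in which words are sent. Let $\mathcal E$ be the event that each of the $2k$ keys of the tapped leaves has a word with fewer than $J$ intercepted bits. Then $\bbP(\mathcal E)=(1-\beta^r)^{2k}$, and Lemma~\ref{lem:word}(c) gives $\beta^r\le e^{-cb/\kappa}$. This proves \eqref{eq:PE}.

Let $Y$ consist of the intercepted word bits and the $2k$ keys, and let $Q_S$ be its law given $S$. For $S\in\mathcal E$, Lemma~\ref{lem:word}(a) shows that the keys are jointly uniform and independent of the intercepted bits. The law of the view then does not depend on the data, even if all masked messages of the tapped leaves are intercepted.

\emph{Step 2: $Y$ has few typical values.} Given $\mathcal E$, the number of intercepted ones is a sum of $2k$ independent variables in $[0,rK]$, one for each key. The event $\mathcal E$ is preserved when interceptions are removed. So conditioning on it does not raise the probability that a given position is intercepted, and each variable has mean at most $14\gamma r$. By the Chernoff bound, the sum exceeds $56\gamma rk$ with conditional probability at most
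\[
e^{-28\gamma k/(3K)}\le e^{-k\gamma^3}.
\]

Let $\mathcal A_S$ be the set of values of $Y$ with at most $56\gamma rk$ intercepted ones. For $0<z\le1$, there are at most $z^{-l}(1+z)^{M}$ strings of length $M$ with at most $l$ ones. Taking $z=\gamma^3/2$ and $M=2krK$ gives
\begin{equation}\label{eq:count}
|\mathcal A_S|\le4^k\,(2/\gamma^3)^{56\gamma rk}\,e^{\gamma rk}\le2^{2k+170\gamma\lambda rk}.
\end{equation}

\emph{Step 3: compression.} Let
\[
R=\big\lceil4k+170\gamma\lambda rk+\log_2\log_2(2n')\big\rceil,
\]
so that $R\le bk+\log_2\log_2(2n')$. Draw a table of $N=2^R$ independent copies of the entire collection of words in Step~1. The table is public. The center uses its $R$ random bits to select a row, and then proceeds as before.

Let $\hat Q_S$ be the resulting law of $Y$. It is the empirical law of $N$ independent samples from $Q_S$. We have
\[
\TV(\hat Q_S,Q_S)\le Q_S(\mathcal A_S^c)+\sum_{y\in\mathcal A_S}|\hat Q_S(y)-Q_S(y)|.
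\]
Over the choice of the table, the last sum has mean at most
\[
\sum_{y\in\mathcal A_S}\sqrt{Q_S(y)/N}\le\sqrt{|\mathcal A_S|/N}\le2^{-k},
\]
by \eqref{eq:count}. Let $\Xi$ be the average of $\TV(\hat Q_S,Q_S)$ over $S$ given $\mathcal E$. It is a function of the table, with mean at most $e^{-k\gamma^3}+2^{-k}$.

Changing one row changes $\Xi$ by at most $1/N$. So $\Xi$ exceeds $e^{-k\gamma^3}+2^{1-k}$ with probability at most
\[
\exp(-2N4^{-k})\le\exp\big(-2\cdot4^k\log_2(2n')\big)<(n')^{-k}.
\]
By a union bound, one table works for all sets of $k$ tapped leaves. Fix such a table. The view is a function of $S$, $Y$, the data and the remaining interception coins. Given $\mathcal E$, its law is therefore within $\Xi$ of the data-independent law of Step~1. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\emph{Part (i).} After subtracting known constants, each symbol is a list of known linear functionals on a space of dimension at most $N$. Let $W_i$ be the span of the functionals intercepted at agents $1,\dots,i-1$. Call $(i,t)$ a \emph{pivot} if some functional of $Z_{i,t}$ lies outside the span of $W_i$ and of all the functionals of $Z_{i,0},\dots,Z_{i,t-1}$.

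Pivots have three properties.
\begin{itemize}
\item Agent $i$ has at most $N$ pivots, and they are determined by the interceptions at earlier agents.
\item At most $N$ pivots are intercepted in total, because each of them raises the dimension of the intercepted span.
\item If all pivots of agent $i$ are intercepted, then by induction on $t$ every functional of $Z_i$ lies in $W_{i+1}$.
\end{itemize}
In the last case the coalition can verify, after finitely many rounds, that it knows all of $Z_i$. It then knows $x^*$ by Lemma~\ref{lem:cut}. Until this happens for some agent, it outputs a default value.

By the first property, the coins at successive pivots, continued by fresh coins if necessary, are independent with success probability $\gamma$. By the second property and the Chernoff bound, there are fewer than $N/(\bar\eta\gamma)$ pivots, except with probability $e^{-\eta^2N/2}$. In that case more than $\eta k$ agents have at most $s$ pivots.

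Given the interceptions at earlier agents, such an agent has all its pivots intercepted with probability at least $\gamma^s$. The probability that there are $\lceil\eta k\rceil$ such agents and that the first $\lceil\eta k\rceil$ of them all fail is at most $(1-\gamma^s)^{\eta k}$. This proves \eqref{eq:linear}.

\emph{Part (ii).} Let $\eta'=\eta/3$ and
\[
T=\Big\lceil\frac{(1+\eta')\ln k}{\ln(1/\gamma)}\Big\rceil,\qquad N=\lceil(1+\eta')\gamma kT\rceil+2k .
\]
For large $k$, $N$ is within the stated budget. The center draws $\omega\sim\mathcal N(0,v^2I_N)$ and forms $z=A\omega$, for a public matrix $A\in\R^{kT\times N}$. It sends $z_{i,1},\dots,z_{i,T}$ to leaf $i$, one number per round. Put
\[
y_i=\sum_{t=1}^Tz_{i,t},\qquad y_i'=\sum_{t=1}^Tt\,z_{i,t}.
\]
Leaf $i$ sends $a_i+y_i$, and the center returns $\frac1k\sum_la_l+y'_i$.

Call an interception pattern for these $T$ rounds \emph{safe} if it misses at least two rounds at every leaf and contains at most $N-2k$ positions. A pattern is unsafe with probability at most
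\[
kT\gamma^{T-1}+e^{-\eta'^2\gamma kT/3}=o(1).
\]

For a safe pattern, consider the linear map that takes $z$ to its intercepted entries and all the pairs $(y_i,y_i')$. It is onto, because two missed entries at leaf $i$ can be adjusted to give any value of $(y_i,y'_i)$. Its target has dimension at most $N$. So its composition with $A$ is onto for almost every $A$. There are finitely many patterns, and we fix an $A$ that works for all the safe ones.

Given a safe pattern, the intercepted entries and all the masked messages form a Gaussian vector. Its covariance is $v^2$ times a fixed nonsingular matrix, and only its mean depends on the data $a$, linearly. As $v\to\infty$, the $\TV$ distance between its laws for any two $a\in[0,1]^k$ tends to zero uniformly. Choosing $v$ large enough for each $k$ makes the algorithm $o(1)$-secure. \hfill$\square$

\end{document}
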